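# On tolerance sequences that trap the modified Levenberg-Marquardt method at a generic saddle point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou [14] globalized the modified Levenberg-Marquardt (MLM) method for $F(x)=0$ by a nonmonotone second order Armijo line search with arbitrary positive summable tolerances $\epsilon_k$. We show that his first order convergence theorem cannot be strengthened to second order stationarity, even for almost every starting point. Given any $C^3$ system in $n\ge2$ unknowns, any generic saddle point of $\|F\|^2$ and any values of the constants of the method, we construct tolerances $\epsilon_k\asymp k^{-2}$, depending on these data, with which an open set of starting points converges to that saddle point. In contrast, nonincreasing tolerances avoid nondegenerate saddle points from almost every start if $F$ is analytic, the backtracking factor is at most $3/5$ and the regularization constant lies outside a countable set. For a quadratic system in two unknowns, the two behaviours occur for sequences that differ by $O(k^{-N})$, with $N$ arbitrarily large.

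**Keywords.** Nonlinear equations, Levenberg-Marquardt method, nonmonotone line search, saddle points.

**AMS subject classification.** 65K05, 90C30.

## 1 Introduction

We are concerned with the system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ has a continuous Jacobian $J$. Let $f=\|F\|^2$, with the Euclidean norm. A stationary point of $f$ is called a *nondegenerate saddle point* if $\nabla^2f$ is nonsingular there and has a negative eigenvalue. Such a point never solves (1.1). We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants.

The MLM method of Fan [3] computes two steps with one Jacobian. With the regularization parameter $\mu\|F(x)\|$ and $J=J(x)$, they are

$$d(x)=-(J^TJ+\mu\|F(x)\|I)^{-1}J^TF(x),\qquad \hat d(x)=-(J^TJ+\mu\|F(x)\|I)^{-1}J^TF(x+d(x)).$$

Their sum can point uphill. Zhou [14] therefore searched along the curve

$$\Phi_\gamma(x)=x+\gamma d(x)+\gamma^2\hat d(x),$$

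combining the second order rule of Goldfarb [5] with the tolerances of Li and Fukushima [7]. In terms of

$$Q_\gamma(x)=\frac{f(x)-f(\Phi_\gamma(x))-\gamma^2\big(\sigma_1\|d(x)\|^2+\sigma_2\|\hat d(x)\|^2\big)}{\gamma f(x)},$$

his method reads as follows.

**Algorithm 1.1** ([14]).

> **Step 1.** Take $x_0\in R^n$, constants $\mu,\sigma_1,\sigma_2,\sigma_3>0$ and $r,\rho\in(0,1)$, and a positive summable sequence $\{\epsilon_k\}$. Put $k=0$.
>
> **Step 2.** Stop if $\nabla f(x_k)=0$.
>
> **Step 3.** If $\|F(\Phi_1(x_k))\|\le\rho\|F(x_k)\|$, put $\alpha_k=1$ and skip Step 4.
>
> **Step 4.** Let $\alpha_k$ be the largest $\gamma\in\{1,r,r^2,\dots\}$ such that
> $$\gamma Q_\gamma(x_k)+\epsilon_k\ge\sigma_3\gamma^2. \tag{1.2}$$
>
> **Step 5.** Put $x_{k+1}=\Phi_{\alpha_k}(x_k)$, increase $k$ by one and return to Step 2.

Under Lipschitz conditions, Zhou proved that $\liminf\|\nabla f(x_k)\|=0$. He also proved that convergence to a solution with a local error bound is cubic. Neither result excludes convergence to a saddle point, and it is natural to hope that a random starting point does.

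Several known results support this hope. Lee et al. [6] proved that gradient descent with a small constant step avoids strict saddle points from almost every start. Panageas, Piliouras and Wang [10] and Muşat and Boumal [9] treated vanishing steps that are fixed in advance. Muşat and Boumal [8] proved avoidance for a modified Armijo rule whose steps eventually become constant. Truong [13] showed that a backtracking Levenberg-Marquardt method avoids saddle points of a special type. In the opposite direction, the examples in [11] and [8, Remark 6] use a specially built objective, for which an iteration map is singular on a set of positive measure.

We show that the hope fails for Algorithm 1.1, and that no special objective is needed. *Every* saddle point of a $C^3$ system that satisfies the generic Assumption 2.1 attracts an open set for a suitable sequence $\{\epsilon_k\}$. Along the trapped runs the residual decreases strictly, the steps are of order $1/k$, and every map $\Phi_{\alpha_k}$ is a diffeomorphism near the saddle point.

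The cause is the term $\gamma^2\hat d$. Because of it, the linearizations of $\Phi_\gamma$ and $\Phi_{r\gamma}$ at the saddle point do not commute. A tolerance slightly below $\sigma_3\gamma^2$ cuts a set of iterates into two parts, which can be made to take these two steps in opposite orders. One part then slides over the other. Repeating this, we fold the set faster than the saddle point stretches it.

The construction borrows three ideas from control theory: shrinking quantizers [2], periodic output feedback [1] and flat outputs [4]. It concerns exact arithmetic, the tolerances depend on $F$, and the open set is small.

Section 2 gives the construction. Section 3 proves avoidance for nonincreasing tolerances when $r\le3/5$, under a regularity condition on the maps $\Phi_\gamma$. It ends with a quadratic system to which both theorems apply.

## 2 Convergence to saddle points

Let $x^*$ be a stationary point of $f$ with $F(x^*)\ne0$, near which $F$ is $C^3$. Put $\lambda=\mu\|F(x^*)\|$ and $M=J(x^*)^TJ(x^*)+\lambda I$. Choose $U=(u_1,\dots,u_n)$ such that

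$$U^TMU=I,\qquad \tfrac12U^T\nabla^2f(x^*)U=H=\mathrm{diag}(h_1,\dots,h_n).$$

**Assumption 2.1** (i) The numbers $h_j$ are distinct and nonzero, both signs occur, and $h_1$ is the smallest positive one.

(ii) $h_i+h_j\ne2h_1$ for all $i,j\ge2$.

(iii) $u_1^Tu_j\neq0$ for all $j\ge2$.

This assumption is generic. Indeed, $J(x^*)$ is singular, so $M$ is not a multiple of $I$ unless $J(x^*)=0$. We have $U=M^{-1/2}O$ with $O$ orthogonal. If $J(x^*)\ne0$, the analytic function $u_1^Tu_j=(O^TM^{-1}O)_{1j}$ does not vanish identically on either component of the orthogonal group. Hence, for fixed $F(x^*)$ and $J(x^*)\neq0$, the assumption holds for an open dense set of indefinite Hessians.

We use the coordinates $U^{-1}(x-x^*)$, again denoted by $x$, and write $|\cdot|$ for their Euclidean norm. Let $C=\lambda U^TU$. In the original variables, $\hat d=d-M^{-1}J^TJd=\lambda M^{-1}d$ up to second order terms. Therefore

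$$\Phi_\gamma(x)=A_\gamma x+O(\gamma|x|^2),\qquad A_\gamma=I-\gamma H-\gamma^2CH. \tag{2.1}$$

Moreover $\nabla f(x)=2Hx+O(|x|^2)$, and the original norm is given by $\|d\|^2=d^TCd/\lambda$. With $y=Hx$, expansion gives

$$(A_\gamma x)^THA_\gamma x=x^THx-2\gamma\,y^T\big(I+\gamma V+O(\gamma^2)\big)y, \tag{2.2}$$

$$Q_\gamma(x)=\frac{2}{f(0)}\,y^T\big(I+\gamma W+O(\gamma^2)\big)y+O(|x|^3), \tag{2.3}$$

where the $O(\gamma^2)$ terms are matrices independent of $x$, and

$$V=C-\tfrac12H,\qquad W=V-\frac{\sigma_1C+\sigma_2C^3}{2\lambda}.$$

In the rest of this section, $j$ runs from $2$ to $n$. Define

$$\kappa_j=h_1-h_j,\qquad c_j=C_{1j},\qquad b_j=-\frac{h_jc_j^2}{\kappa_j},\qquad v=(0,-\kappa_2^2,\dots,-\kappa_n^2)^T.$$

By Assumption 2.1, the $\kappa_j$ are distinct and nonzero, $c_j\ne0$ and $b_j>0$.

Fix an integer $N\ge5$. Let $\alpha$ be a small power of $r$, called the *scale*. Near the positive first axis we use the coordinates

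$$\psi(x)=\tfrac12\log(x^THx),\qquad m_j(x)=\frac{\kappa_j\nu_j}{h_1c_j\alpha},\qquad\text{where }\nu_j=\frac{x^{(j)}}{x^{(1)}}.$$

We call $x$ *admissible* if $x^{(1)}>0$, $m(x)=O(1)$ and $e^{\psi(x)}=O(\alpha^N)$. The position $p=p(x,z)\in R^n$ of $x$ relative to $z$ is defined by

$$p_1=\frac{\psi(x)-\psi(z)}{\alpha^4},\qquad p_j=\frac{m_j(x)-m_j(z)}{\alpha^2}.$$

All estimates below refer to $\alpha\to0$. They are uniform once the bounds in their hypotheses are fixed. A superscript $+$ marks a value after the steps under discussion.

**Lemma 2.1.** *Let $x,z$ be admissible and $\gamma,\gamma'\in[r^2\alpha,\alpha/r]$. A step $\gamma$ gives*

$$\psi^+=\psi-h_1\gamma+O(\alpha^2),\qquad m_j^+=m_j+\gamma\kappa_j(m_j-\gamma/\alpha)+O(\alpha^2). \tag{2.4}$$

*Moreover,*

$$\tfrac12\log\frac{Q_\gamma(x)}{Q_\gamma(z)}=\psi(x)-\psi(z)+O(\alpha^2), \tag{2.5}$$

$$p\big(\Phi_{\gamma'}\Phi_\gamma(z),\,\Phi_\gamma\Phi_{\gamma'}(z)\big)=\alpha^{-3}\gamma\gamma'(\gamma-\gamma')\,v+O(\alpha). \tag{2.6}$$

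*If $p=p(x,z)=O(1)$ and $m=m(z)$, then*

$$\tfrac12\log\frac{Q_\alpha(x)}{Q_\alpha(z)}=\alpha^4\Big(p_1+\sum_jb_j\big(m_j-W_{1j}/c_j\big)p_j+O(\alpha)\Big), \tag{2.7}$$

*and a step $\gamma$ taken by both points gives*

$$p_1^+=p_1-2h_1\gamma\sum_jb_j(m_j-\gamma/\alpha)p_j+O(\alpha^2),\qquad p_j^+=(1+\gamma\kappa_j)p_j+O(\alpha^2). \tag{2.8}$$

*Proof.* The remainder in (2.1) changes $\psi$ and $\nu$ by $O(\alpha^{N+1})$. The remainder $O(|x|^3)$ in (2.3) changes $\log Q_\gamma$ by $O(\alpha^N)$. As $N\ge5$, both are absorbed by the stated errors, and we omit them.

The matrix $A_\gamma$ acts on $\nu=O(\alpha)$ by

$$\nu_j^+=\frac{(1-\gamma h_j)\nu_j-\gamma^2\big(h_1c_j+\sum_{i\ge2}C_{ji}h_i\nu_i\big)}{1-\gamma h_1-\gamma^2\big(h_1C_{11}+\sum_{i\ge2}c_ih_i\nu_i\big)}.$$

This equals $\nu_j+\gamma\kappa_j\nu_j-\gamma^2h_1c_j+O(\alpha^3)$, and its Jacobian is $\mathrm{diag}(1+\gamma\kappa_j)+O(\alpha^2)$. The second formulas in (2.4) and (2.8) follow.

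For $Z=V$ or $Z=W$, the quantity

$$R_Z=\tfrac12\log\frac{y^T(I+\gamma Z+O(\gamma^2))y}{x^THx}$$

depends on $x$ only through $\nu$. We have $e^{2R_Z}=h_1+O(\alpha)$ and

$$\frac{\partial R_Z}{\partial\nu_j}=\Big(\frac{h_j^2}{h_1^2}-\frac{h_j}{h_1}\Big)\nu_j+\gamma\frac{h_j}{h_1}Z_{1j}+O(\alpha^2).$$

Equivalently,

$$\frac{\partial R_Z}{\partial m_j}=\alpha^2b_j\Big(m_j-\frac{\gamma Z_{1j}}{\alpha c_j}\Big)+O(\alpha^3).$$

By (2.3), $\frac12\log Q_\gamma=\psi+R_W+\text{const}$. By (2.2), $\psi^+=\psi+\frac12\log(1-2\gamma e^{2R_V})$. Since $V_{1j}=c_j$, the mean value theorem gives (2.5), (2.7) and the first formulas in (2.4) and (2.8).

For (2.6), let $z'=A_{\gamma'}A_\gamma z$ and $z''=A_\gamma A_{\gamma'}z$. Then

$$z'-z''=\gamma\gamma'(\gamma-\gamma')Yz,\qquad Y=(HC-CH)H.$$

We have $Y_{11}=0$ and $Y_{j1}=-h_1\kappa_jc_j$, which gives the components $j\ge2$ of (2.6). Next, $z^THYz=0$ because $HY$ is skew-symmetric, and $z^TH^2Yz=O(\alpha|z|^2)$ because $Y_{11}=0$. Since $z'+z''=2z-2(\gamma+\gamma')Hz+O(\alpha^2|z|)$, we obtain

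$$(z'+z'')^TH(z'-z'')=O(\alpha^5|z|^2).$$

Thus $\psi(z')-\psi(z'')=O(\alpha^5)$, which is the first component of (2.6). □

For a power $\gamma$ of $r$, a *tolerance of level $\gamma$* is a number

$$\epsilon=\sigma_3\gamma^2-\gamma q,\qquad 0\le q=O(\alpha^{2N}). \tag{2.9}$$

**Lemma 2.2.** *Let $\gamma\in\{r\alpha,\alpha,\alpha/r\}$, let $x$ be admissible and let $\alpha$ be small. With the tolerance (2.9), Algorithm 1.1 takes the step $\gamma$ at $x$ if $Q_\gamma(x)\ge q$, and the step $r\gamma$ otherwise.*

*Proof.* The algorithm does not stop, because $x\ne0$ is small and $H$ is nonsingular. The test in Step 3 fails, because $f(\Phi_1(x))/f(x)\to1$. By (2.3), $Q_{\gamma'}(x)=O(\alpha^{2N})$ uniformly for $0<\gamma'\le1$. Hence (1.2) fails for all steps $\gamma'\ge\gamma/r$ and holds for $r\gamma$. For the step $\gamma$ it reads $Q_\gamma(x)\ge q$. □

Since $Q_\gamma>0$ at admissible points, a tolerance of level $\gamma$ can in particular impose either of the steps $\gamma$ and $r\gamma$ on a whole set.

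We now choose $\bar m\in(r,1)$ and define $w\in R^n$ by

$$w_1=1,\qquad w_j=b_j(\bar m-W_{1j}/c_j).$$

The number $w^Tv$ is a strictly decreasing affine function of $\bar m$. So we can fix $\bar m$ such that $w^Tv\ne0$ and all $w_j\neq0$. At $\bar m=1$ we would have

$$w^Tv=-\frac1{2\lambda}\sum_j\kappa_j^2b_j\Big(\sigma_1+\sigma_2\frac{(C^3)_{1j}}{c_j}\Big). \tag{2.10}$$

This is negative if $\sigma_2/\sigma_1$ is small. It is also negative whenever $n=2$, since then

$$(C^3)_{12}/c_2=C_{11}^2+C_{11}C_{22}+C_{22}^2+c_2^2>0.$$

In these two cases we take $\bar m$ so close to $1$ that $w^Tv<0$.

Write $\mathbf 1=(1,\dots,1)^T\in R^{n-1}$. A *cloud* is a set of admissible points $x$ together with an admissible *reference point* $z$, such that

$$m(z)=\bar m\mathbf 1+O(\sqrt\alpha),\qquad p(x,z)=O(1).$$

A *block* is a finite list of tolerances. It moves every point $x$ according to Algorithm 1.1. The reference point is only a device of the proof, and we may move it as we wish.

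The next lemma performs the folding. It realizes the matrix $S_g=I+gvw^T$ with an error that does not grow with the size of the cloud.

**Lemma 2.3.** *For every $g\in R$ there is a constant $K_g$, independent of the bound on $p$, with the following property. For any cloud and small $\alpha$, there are a block of length $O(1)$ and a new reference point such that*

$$|p^+-S_gp|\le K_g$$

*for all points of the cloud. Here $\psi(z)$ does not increase and $m(z)$ changes by $O(\alpha)$. The tolerances have level $\alpha$ or $\alpha/r$. If $w^Tv<0$, they all have level $\alpha$.*

*Proof.* We first describe a *cut at $t$*, for bounded $t\in R$. Use a tolerance of level $\alpha$ with $q=Q_\alpha(z)\exp(2\alpha^4t)$, and call the points that take the step $\alpha$ *selected*. By (2.7), a point is selected if $w^Tp\ge t+\frac12$, and is not selected if $w^Tp\le t-\frac12$.

Fix an integer $l\ge0$, and let $[r\alpha]^l$ denote $l$ steps of size $r\alpha$. We continue according to one of two patterns:

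| Pattern | Selected points | Other points and $z$ |
|---|---|---|
| I | $\alpha,\ [r\alpha]^l,\ r\alpha$ | $r\alpha,\ [r\alpha]^l,\ \alpha$ |
| II | $\alpha,\ \alpha,\ [r\alpha]^l,\ \alpha/r,\ r\alpha$ | $r\alpha,\ \alpha/r,\ [r\alpha]^l,\ \alpha,\ \alpha$ |

Both patterns can be enforced. At each position after the first where the lists differ, the two entries are consecutive powers of $r$. The larger entry belongs to the list whose preceding entries have the smaller sum, and the two sums differ by a fixed positive multiple of $\alpha$. By (2.4) and (2.5), the group with the smaller sum has uniformly larger values of $Q_\gamma$. We apply Lemma 2.2 with a value $q$ that separates the groups.

In each pattern, the two lists are permutations of one another. For a list $(\gamma_1,\gamma_2,\dots)$ put $\Theta=\sum_{i<i'}\gamma_i^2\gamma_{i'}$. Replacing adjacent entries $(\gamma',\gamma)$ by $(\gamma,\gamma')$ adds $\gamma\gamma'(\gamma-\gamma')$ to $\Theta$. By (2.8), a bounded number of common steps changes $p$ by $O(\alpha)$. Repeated use of (2.6) therefore gives

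$$p^+=p+sv+O(\alpha)\ \text{ for selected points},\qquad p^+=p+O(\alpha)\ \text{ for the others},$$

where $\alpha^3s$ is the difference of the two values of $\Theta$. For patterns I and II, respectively,

$$s=(l+1)r(1-r),\qquad s=s_0-l\,\frac{(1-r)^2(1+2r)}{r},$$

with $s_0$ depending only on $r$. Thus every real number lies within a distance $\Delta=\Delta(r)$ of an available shift $s$. All large positive shifts come from pattern I.

Choose an integer $\Lambda$ with $|w^Tp|\le\Lambda-1$ on the cloud. Make successive cuts at $t=\Lambda,\Lambda-1,\dots,-\Lambda$, with shifts $s(t)$ satisfying

$$|s(t)-s^*-gt|\le\Delta.$$

Here $s^*$ has the sign opposite to $w^Tv$, and $|s^*|$ is so large that $s(t)\,w^Tv\le-3\Lambda$ for all these $t$. If $w^Tv<0$, we take it large enough that only pattern I is used.

Once a point has been selected, it has $w^Tp<-\Lambda-1$ and is not selected again. Hence each point is selected exactly once, at a value $t$ within $2$ of its initial $w^Tp$. It follows that

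$$|p^+-S_gp-s^*v|\le(2|g|+\Delta)|v|+O(\alpha).$$

Finally, replace the reference point by the point with relative position $s^*v$. This leaves $\psi(z)$ unchanged and alters $m(z)$ by $O(\alpha^2)$. The lemma holds with $K_g=(2|g|+\Delta)|v|+1$. □

Next we let all points take the same steps for a longer time. By (2.4), the reference point then approximately follows the system

$$\dot m_j=\kappa_j(m_j-\theta), \tag{2.11}$$

where $\theta$ is a local average of $\gamma/\alpha$. Put $P(s)=\prod_j(s-\kappa_j)$, $P_j(s)=P(s)/(s-\kappa_j)$ and $D=d/dt$. Every smooth function $\chi$ gives a solution of (2.11), namely

$$\theta=\frac{P(D)\chi}{P(0)},\qquad m_j=\frac{P_j(D)\chi}{P_j(0)}. \tag{2.12}$$

We call a smooth $\chi:[0,T]\to R$ a *profile* if it equals $\bar m$ near $0$, is constant near $T$, and satisfies $r^2<\theta<1$.

**Lemma 2.4.** *Fix a profile $\chi$. For any cloud and small $\alpha$, there is a block of length $\asymp1/\alpha$ after which*

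$$\psi(z^+)=\psi(z)-h_1T+O(\alpha),\qquad m(z^+)=\chi(T)\mathbf 1+O(\alpha),$$

$$p_1^+=p_1+\sum_j\ell_jp_j+o(1),\qquad p_j^+=e^{\kappa_jT}p_j+o(1),$$

*where*

$$\ell_j=-2h_1b_j\int_0^T(m_j(t)-\theta(t))e^{\kappa_jt}\,dt.$$

*The tolerances have level $\alpha$ while $\theta\ge r$, and level $r\alpha$ while $\theta<r$.*

*Proof.* The $P_j$ form a basis of the polynomials of degree at most $n-2$. We can therefore arrange that (2.12) starts exactly at $m(z)$, by adding to $\chi$ a polynomial with coefficients $O(\sqrt\alpha)$ times a fixed cutoff function. We take the cutoff equal to $1$ near $0$ and supported where $\chi=\bar m$. This changes $\theta$ and $m_j$ by $O(\sqrt\alpha)$ in $C^1$. It changes neither $m(T)$ nor the set where $\theta\ge r$. We work with the corrected functions.

Let $t_k=\sum_{i<k}\gamma_i$, and stop as soon as $t_k\ge T$. Choose the common step $\gamma_k$ from $\{\alpha,r\alpha\}$ if $\theta(t_k)\ge r$, and from $\{r\alpha,r^2\alpha\}$ otherwise. Take the larger value exactly when

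$$\Sigma_k=\sum_{i<k}\gamma_i\big(\gamma_i/\alpha-\theta(t_i)\big)\le0.$$

Then $|\Sigma_k|\le\alpha$ for all $k$. As long as the reference points $z_k$ are admissible, (2.4) and (2.11) show that

$$a_k=m_j(z_k)-m_j(t_k)+\kappa_j\Sigma_k$$

satisfies $a_0=0$ and $a_{k+1}=(1+\gamma_k\kappa_j)a_k+O(\alpha^2)$. By induction and Gronwall's inequality, the points remain admissible and $m_j(z_k)=m_j(t_k)+O(\alpha)$.

By (2.8), the $j$th relative coordinate at time $t_k$ is $e^{\kappa_jt_k}p_j+O(\alpha)$. When we sum the first formula in (2.8), we may replace $\gamma_k/\alpha$ by $\theta(t_k)$. The error is $O(\alpha)$, by summation by parts and $|\Sigma_k|\le\alpha$. What remains is a Riemann sum for $\sum_j\ell_jp_j$. The formula for $\psi$ follows from (2.4). □

A constant profile of length $t>0$ realizes the matrix

$$E(t)=\mathrm{diag}(1,e^{\kappa_2t},\dots,e^{\kappa_nt}).$$

We also fix a profile $\chi=\bar m+\varphi$, where $\varphi\ge0$ is a nonzero smooth function with compact support in $(0,T)$, so small that $r<\theta<1$. Denote the matrix that it realizes by $L$. Since $m_j-\theta=\dot m_j/\kappa_j$, integration by parts and Assumption 2.1(ii) give

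$$\ell_j=2h_1b_j\frac{P_j(-\kappa_j)}{P_j(0)}\int_0^T\varphi(t)e^{\kappa_jt}\,dt\ne0. \tag{2.13}$$

Both kinds of profile take clouds to clouds and use only tolerances of level $\alpha$.

**Lemma 2.5.** *Some finite product of the matrices $S_g$ $(g\in R)$, $E(t)$ $(t>0)$ and $L$ is zero.*

*Proof.* We claim that products of the $S_g$ and $E(t)$ take any $p\ne0$ to any prescribed vector with the same first component.

The exponents $0,\kappa_2,\dots,\kappa_n$ are distinct and $w$ has no zero entry. So $w^TE(t)p\ne0$ for some $t>0$, and we may assume that $w^Tp\ne0$. Fix a small $\tau>0$ such that $E=E(\tau)$ satisfies $w^TEv\ne0$. For $s\in R^{2n}$, consider

$$p^{[1]}=p,\qquad p^{[i+1]}=E(p^{[i]}+s_iv),\quad 1\le i\le2n.$$

By the Vandermonde determinant, $Ev,\dots,E^{n-1}v$ span the hyperplane $\{p_1=0\}$. Thus the vectors $s$ for which $p^{[2n+1]}$ is the prescribed vector form a nonempty affine space $\mathcal A$.

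Let $\pi(t)=\prod_j(t-e^{\kappa_j\tau})$, so that $\pi(E)v=0$. For $1\le l\le n+1$, add the coefficients of $\pi$, leading coefficient first, to $s_l,\dots,s_{l+n-1}$. This preserves $\mathcal A$. It changes $w^Tp^{[l+1]}$ by $w^TEv\neq0$, and $w^Tp^{[l+n-1]}$ by $-\pi(0)w^Tv\ne0$.

Consequently each $w^Tp^{[i]}$, $2\le i\le2n$, is a nonconstant affine function on $\mathcal A$. Choose $s\in\mathcal A$ at which none of them vanishes. Then $p^{[i+1]}=ES_{g_i}p^{[i]}$ with $g_i=s_i/w^Tp^{[i]}$, and the claim follows.

If $p_1=0$, the claim lets us take $p$ to zero. If $p_1\ne0$, then by (2.13) we can first take $p$ into the hyperplane $p_1+\sum_j\ell_jp_j=0$ and apply $L$, which reduces this case to the previous one. So every vector is annihilated by some product. Annihilating the images of the $n$ basis vectors one after another gives the zero matrix. □

We can now prove the main result.

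**Theorem 2.1.** *Let $F$ be $C^3$ near a saddle point $x^*$ that satisfies Assumption 2.1. Let the constants of Algorithm 1.1 and the integer $N\ge5$ be arbitrary. Then there are a positive sequence $\epsilon_k\asymp(k+1)^{-2}$ and a nonempty open set $\mathcal U$ such that, for every $x_0\in\mathcal U$,*

$$x_k\to x^*,\qquad \alpha_k\asymp(k+1)^{-1},\qquad \|F(x_{k+1})\|<\|F(x_k)\|\ \text{ for all }k.$$

*Suppose in addition that $n=2$, or that $\sigma_2/\sigma_1$ is below a positive bound depending on $F$, $x^*$ and $\mu$. Then $\{\epsilon_k\}$ can be chosen so that*

$$0\le\bar\epsilon_k-\epsilon_k=O(k^{-N})$$

*for a nonincreasing sequence $\{\bar\epsilon_k\}$.*

*Proof.* Fix a zero product from Lemma 2.5. We need one more profile, to pass to the next scale. Let $\chi_0$ be smooth and nonincreasing on $[0,1]$, equal to $\bar m$ near $0$ and to $r\bar m$ near $1$, with $\chi_0'<0$ where $\chi_0=r$. Put $\chi(t)=\chi_0(t/T)$. As $T\to\infty$, the function $\theta(T\,\cdot)$ tends to $\chi_0$ in $C^1$. Fix $T$ so large that $\chi$ is a profile, $\theta$ crosses $r$ exactly once, and $e^{-h_1T}\le r^N/2$.

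Consider a cloud at scale $\alpha$ such that

$$e^{\psi(z)}\le\alpha^N,\qquad |m(z)-\bar m\mathbf 1|\le\sqrt\alpha,\qquad |p|\le K. \tag{2.14}$$

A *stage* consists of the blocks of Lemmas 2.3 and 2.4 for the factors of the zero product, followed by the block for the last profile.

For small $\alpha$, each block acts on $p$ as a fixed matrix, with an error of at most $K_g$ or $1$. The product of these matrices is zero. Therefore $|p|\le K_*$ at the end of the stage, where $K_*>0$ depends only on the fixed matrices and the constants $K_g$. In particular, $K_*$ is independent of $K$, and we choose $K=r^{-4}K_*$.

At the end of the stage we also have $e^{\psi(z)}\le(r\alpha)^N$ and $m(z)=r\bar m\mathbf 1+O(\alpha)$. Changing the scale from $\alpha$ to $r\alpha$ multiplies $m$ by $r^{-1}$, $p_1$ by $r^{-4}$ and $p_j$ by $r^{-3}$. Hence there is $\alpha_*>0$ such that, for every scale $\alpha\le\alpha_*$, a stage takes any cloud satisfying (2.14) to one satisfying (2.14) at scale $r\alpha$.

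Start at such a scale, with $e^{\psi(z)}=\alpha^N$ and $m(z)=\bar m\mathbf 1$. Let

$$\mathcal U=\{x:\ x^{(1)}>0,\ x^THx>0,\ |p(x,z)|<K\},$$

which is open and contains $z$. Concatenating the stages defines one sequence $\{\epsilon_k\}$ for the whole of $\mathcal U$. During the stage at scale $\alpha$ we have $|x_k|=O(\alpha^N)$, so every run converges to $x^*$. The residuals decrease strictly because $Q_{\alpha_k}(x_k)>0$.

That stage has $\asymp1/\alpha$ iterations, and the scales decrease geometrically. Thus $k+1\asymp1/\alpha$ during the stage. Together with (2.9), this gives the orders of $\alpha_k$ and $\epsilon_k$.

In the two additional cases we have $w^Tv<0$, by the choice made after (2.10). Within a stage, the level is then $\alpha$ until $\theta$ crosses $r$ in the last block, and $r\alpha$ afterwards. So the levels never increase. Let $\bar\epsilon_k$ be $\sigma_3$ times the square of the level of $\epsilon_k$. The last assertion follows from (2.9). □

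## 3 Avoidance of saddle points

We now show that, for $r\le3/5$, the small upward fluctuations of $\epsilon_k$ in Theorem 2.1 are essential. The passage from a local to a global statement follows [6, 8]. The local argument has to be different, because the steps depend on the starting point and never become constant. We count the possible step sequences instead.

**Assumption 3.1** $F$ is $C^\infty$, and for each $\gamma\in\{1,r,r^2,\dots\}$ we have $\det\Phi_\gamma'(x)\ne0$ almost everywhere on $\{F\ne0\}$.

If $F$ is real analytic, this holds for all but countably many $\mu$. To see this, choose one point in each component of $\{F\neq0\}$. At that point, $\det\Phi_\gamma'$ is analytic in $\mu$ and tends to $1$ as $\mu\to\infty$, so it has at most countably many zeros. For the remaining $\mu$, the determinant is a nonzero analytic function of $x$ on the component.

**Theorem 3.1.** *Let Assumption 3.1 hold, let $r\le3/5$, and let $\{\epsilon_k\}$ be nonincreasing. Then the starting points from which Algorithm 1.1 stops at or converges to a nondegenerate saddle point form a set of measure zero.*

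*Proof.* There are at most countably many such saddle points, so we consider one, $x^*$. Use the linear coordinates of Section 2, for which Assumption 2.1 is not needed. Split $x=(\xi,\eta)$ according to the positive and negative entries of $H$.

By the stable manifold theorem [12, Chapter 9], the equation $\dot x=d(x)$ has a smooth locally invariant manifold $\eta=\phi(\xi)$ with $\phi(0)=0$ and $\phi'(0)=0$. Replace $\eta$ by $\eta-\phi(\xi)$. Then

$$\Phi_\gamma(x)=x-\gamma Hx+\gamma\omega_1(x)+\gamma^2\omega_2(\gamma,x),$$

where $\omega_1$ and $\omega_2$ are smooth, $\omega_1(x)=O(|x|^2)$, $\omega_2(\gamma,0)=0$, and the $\eta$-component of $\omega_1$ vanishes for $\eta=0$. The function $Q_\gamma(x)$ is smooth up to $\gamma=0$, and by (2.3),

$$\nabla Q_\gamma(x)=\frac4{f(0)}H^2x+O\big((\gamma+|x|)|x|\big). \tag{3.1}$$

If $x_k\to0$, the test in Step 3 eventually fails, and (1.2) gives $\alpha_k\to0$. Fix a small $\delta>0$ and an index $k_0$. Let $\mathcal Z$ be the Borel set of values of $x_{k_0}$ whose runs are infinite, converge to $0$, and satisfy $|x_k|\le\delta$ and $\alpha_k\le\delta$ for all $k\ge k_0$. We show that $\mathcal Z$ is null. The positive constants $C_i$ below do not depend on $\delta$.

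Along these runs,

$$|\eta_{k+1}|\ge(1+C_1\alpha_k)|\eta_k|-C_2\alpha_k^2|\xi_k|,\qquad |\xi_{k+1}|\le(1-C_1\alpha_k)|\xi_k|+C_2\delta\alpha_k|\eta_k|. \tag{3.2}$$

If $|\eta_k|>\sqrt\delta|\xi_k|$, then this inequality persists and $|\eta_k|$ increases, which is impossible. Hence $|\eta_k|\le\sqrt\delta|\xi_k|$, and $|\xi_k|$ decreases. With (3.1), this yields

$$Q_\gamma(x_{k+1})\le Q_\gamma(x_k)-C_3\alpha_k|x_k|^2\qquad(0<\gamma\le\delta). \tag{3.3}$$

As $\epsilon_{k+1}\le\epsilon_k$, a step $\gamma\le\delta$ that violates (1.2) once violates it from then on. So $\{\alpha_k\}$ is nonincreasing for $k\ge k_0$.

If $C_1|\eta_k|>C_2\alpha_k|\xi_k|$, then by (3.2) this inequality also persists and $|\eta_k|$ increases, which is again impossible. Moreover, the rejection of $\alpha_k/r$ gives $Q_{\alpha_k/r}(x_k)<\sigma_3\alpha_k/r$. We conclude that

$$|\eta_k|\le C_4\alpha_k|x_k|,\qquad |x_k|^2\le C_4\alpha_k. \tag{3.4}$$

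Consider a slice of $\mathcal Z$ on which $\xi_{k_0}$ is fixed. While two runs $x_k,x_k'$ from this slice take the same steps, their difference $(\Delta\xi_k,\Delta\eta_k)$ satisfies (3.2) with $\delta\alpha_k$ in place of $\alpha_k^2$. Since $\Delta\xi_{k_0}=0$, induction gives

$$|\Delta\xi_k|\le\sqrt\delta\,|\Delta\eta_k|,\qquad |\Delta\eta_k|\ge|\Delta\eta_{k_0}|. \tag{3.5}$$

For $i\ge1$, let $k_i$ be the first index $k\ge k_0$ with $\alpha_k<r^i$. We claim that $k_1,\dots,k_{i-1}$ leave at most two possibilities for $k_i$ on the slice.

Suppose that two runs share these indices and that $k=k_i<k_i'$. They take the same steps before iteration $k$, and $\alpha_k<\alpha_k'=r^i\le\delta$. By (3.4) and (3.5), $|x_k|\le2|x_k'|$ and $|\Delta\eta_k|\le3C_4r^i|x_k'|$. On the segment joining $x_k$ and $x_k'$, (3.1) bounds the $\xi$-gradient of $Q_{r^i}$ by $O(|x_k'|)$ and its $\eta$-gradient by $O(\sqrt\delta|x_k'|)$. Hence

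$$|Q_{r^i}(x_k')-Q_{r^i}(x_k)|\le C_5\sqrt\delta\,r^i|x_k'|^2.$$

For small $\delta$, (3.3) now gives $Q_{r^i}(x_{k+1}')\le Q_{r^i}(x_k)$. The first run rejects $r^i$ at iteration $k$, so the second rejects it at iteration $k+1$. Thus $k_i'=k+1$, which proves the claim.

The slice therefore splits into at most $2^i$ classes according to $(k_1,\dots,k_i)$. By (3.4) and (3.5) at $k=k_i$, each class has diameter $O(r^{3i/2})$. The space of $\eta$ has dimension at least one, so the slice has measure $O((2r^{3/2})^i)$. Since $2(3/5)^{3/2}<1$, the slice is null. By Fubini's theorem, $\mathcal Z$ is null.

Every starting point in the statement is mapped to $x^*$, or into one of the countably many sets $\mathcal Z$, by a finite composition of maps $\Phi_{r^i}$. There are countably many such compositions. By Assumption 3.1 and the inverse function theorem, their preimages of null sets are null. □

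Both theorems apply to the following system.

**Corollary 3.1.** *Let $F(s,t)=(s^2-1,\ t-s)^T$, $\mu=1$ and $r\le3/5$, with the other constants arbitrary. For every $N$ there are positive sequences $\bar\epsilon_k\asymp\epsilon_k\asymp(k+1)^{-2}$ with $0\le\bar\epsilon_k-\epsilon_k=O(k^{-N})$ and the following properties.*

*(i) With $\{\bar\epsilon_k\}$, Algorithm 1.1 stops at a solution of (1.1) or converges cubically to one, from almost every starting point in $R^2$.*

*(ii) With $\{\epsilon_k\}$, it converges to the origin, where $\|F\|=1$, from every point of a nonempty open set.*

*Proof.* The stationary points of $f$ are the nonsingular solutions $\pm(1,1)$ and the origin. At the origin,

$$M=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad \tfrac12\nabla^2f=\begin{pmatrix}-1&-1\\-1&1\end{pmatrix}.$$

The second matrix has a negative determinant, so $h_1>0>h_2$. The two matrices do not commute, so $u_1^Tu_2\ne0$. Thus Assumption 2.1 holds, and Theorem 2.1 provides the two sequences and (ii).

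The maps $\Phi_\gamma$ are analytic on the connected set $\{F\ne0\}$, and by (2.1),

$$\det\Phi_\gamma'(0)=1+\tfrac23\gamma+\tfrac29\gamma^2-\tfrac89\gamma^3-\tfrac29\gamma^4>0\qquad(0<\gamma\le1).$$

So Assumption 3.1 holds.

Consider an infinite run with the tolerances $\bar\epsilon_k$. Since $f(x_{k+1})\le(1+\bar\epsilon_k)f(x_k)$, the values $f(x_k)$ converge (see [14, Lemma 2.2]). The iterates are bounded because $f$ is coercive.

If the limit of $f(x_k)$ is zero, the run comes arbitrarily close to a solution $\bar x$. Near $\bar x$ we have

$$(J^TJ+\|F\|I)^{-1}J^T=J(\bar x)^{-1}+O(\|x-\bar x\|),$$

so $\|\Phi_1(x)-\bar x\|=O(\|x-\bar x\|^3)$. Step 3 then accepts all further steps, and the convergence is cubic.

If the limit is positive, Step 3 succeeds only finitely often, and (1.2) gives $\alpha_k\to0$. Along the run, $d$ and $\hat d$ are $O(\|\nabla f\|)$, and $-\nabla f^Td$ is at least a positive multiple of $\|\nabla f\|^2$. Hence $Q_\gamma(x_k)\ge C_6\|\nabla f(x_k)\|^2$ for all small $\gamma$, with $C_6>0$. The rejection of $\alpha_k/r$ now gives $\nabla f(x_k)\to0$, and so $x_k\to0$.

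By Theorem 3.1, the runs that stop at or converge to the origin start in a null set. This proves (i). □

We do not know whether the restriction on $r$ in Theorem 3.1 can be removed. Theorem 2.1 holds for every $r\in(0,1)$.

## References

[1] D. Aeyels and J. L. Willems, *Pole assignment for linear time-invariant systems by periodic memoryless output feedback*, Automatica, 28 (1992), pp. 1159-1168.

[2] R. W. Brockett and D. Liberzon, *Quantized feedback stabilization of linear systems*, IEEE Trans. Automat. Control, 45 (2000), pp. 1279-1289.

[3] J. Fan, *The modified Levenberg-Marquardt method for nonlinear equations with cubic convergence*, Math. Comput., 81 (2012), pp. 447-466.

[4] M. Fliess, J. Lévine, P. Martin and P. Rouchon, *Flatness and defect of non-linear systems: introductory theory and examples*, Internat. J. Control, 61 (1995), pp. 1327-1361.

[5] D. Goldfarb, *Curvilinear path steplength algorithms for minimization which use directions of negative curvature*, Math. Program., 18 (1980), pp. 31-40.

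[6] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019), pp. 311-337.

[7] D. Li and M. Fukushima, *A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations*, SIAM J. Numer. Anal., 37 (1999), pp. 152-172.

[8] A.-A. Muşat and N. Boumal, *Gradient descent avoids strict saddles with a simple line-search method too*, arXiv:2507.13804, 2025.

[9] A.-A. Muşat and N. Boumal, *A non-autonomous center-stable set theorem for saddle avoidance in optimization*, arXiv:2603.02782, 2026.

[10] I. Panageas, G. Piliouras and X. Wang, *First-order methods almost always avoid saddle points: the case of vanishing step-sizes*, arXiv:1906.07772, 2019.

[11] H. Schaeffer and S. G. McCalla, *Extending the step-size restriction for gradient descent to avoid strict saddle points*, SIAM J. Math. Data Sci., 2 (2020), pp. 1181-1197.

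[12] G. Teschl, *Ordinary Differential Equations and Dynamical Systems*, American Mathematical Society, Providence, RI, 2012.

[13] T. T. Truong, *Backtracking New Q-Newton's method: a good algorithm for optimization and solving systems of equations*, arXiv:2209.05378, 2022.

[14] W. Zhou, *On the convergence of the modified Levenberg-Marquardt method with a nonmonotone second order Armijo type line search*, J. Comput. Appl. Math., 239 (2013), pp. 152-161.
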